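# A Phase Transition in the Worst-Case Speed of Noise-Free Proximal Modified Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Modified Policy Iteration (PMPI), introduced by Asadi et al., damps noise by keeping a fraction $\beta$ of the previous value function in each $n$-step update. We determine what this costs in speed. Our setting is tabular, noise-free PMPI with a squared Euclidean proximal term and constant $\beta$, in the worst case over finite MDPs of any size with discount $\gamma$. The convergence rate is exactly $\max\{\gamma,\beta+(1-\beta)\gamma^n\}$ for $n\in\{1,2,\infty\}$, and the analogous formula holds for every $\lambda$-return. For finite $n\ge3$ the formula can fail badly. As $\beta,\gamma\to1$ with $\gamma^n/(1-\gamma)\to\theta$, the ratio of the convergence time of $n$-step PMPI to that of one-step PMPI tends to the largest root of $\psi=1-e^{-\theta\psi}$. In this limit, with $H=1/(1-\gamma)$, two backups are twice as fast as one, a third removes the entire gain, and unbounded gains begin only at $n=H\ln H+o(H)$.

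## 1 Introduction

Many reinforcement-learning (RL) algorithms move their value estimates only part of the way toward a bootstrapped target. Cautious updates suppress noise, but they also delay the propagation of reward. Multi-step targets are the usual remedy for slow propagation.

Asadi et al. (2022) combined the two ideas in PMPI, the planning algorithm that motivates their DQN Pro and Rainbow Pro agents. Their Theorem 2 bounds the loss through coupled recursions. The distance to the optimal value carries a factor $\gamma$, and the Bellman residual carries a factor $\beta+(1-\beta)\gamma^n$. The theorem does not state a convergence rate, because it bounds the residual from one side while the distance recursion needs both sides.

The natural improvement would be a rate equal to the larger of the two factors. A moderate number of backups would then pay for the proximal term completely. Classical arguments give only the slower rate $\beta+(1-\beta)\gamma$, whatever the value of $n$.

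Our main contribution is a family of MDPs that shows how far this improvement can go, together with an asymptotically matching upper bound. The improvement holds for two backups, for exact evaluation, and for $\lambda$-returns. For finite $n\geq 3$ and $\beta,\gamma\to1$, the time scales $1/(1-\beta)$ and $1/(1-\gamma)$ multiply if $\gamma^n/(1-\gamma)$ has a limit above one, and they add if the limit is below one, in both cases up to constant factors. All results concern noise-free tabular planning, in the worst case over finite MDPs.

## 2 Background and Notation

We consider finite Markov Decision Processes (MDPs) with discount $\gamma\in(0,1)$ and state-dependent action sets. A policy $\pi$ has Bellman operator $\mathcal T^\pi v=R^\pi+\gamma P^\pi v$ and value $v^\pi$. The optimality operator $\mathcal T^\star$ has fixed point $v^\star$, and $\mathcal Gv$ denotes a greedy policy for $v$. Norms are maximum norms, vector inequalities are componentwise, and scalars also denote constant vectors.

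With a squared Euclidean proximal term of weight $1/c$ and no noise, PMPI is

$$
\pi_{k+1}\leftarrow\mathcal Gv_k,\qquad v_{k+1}\leftarrow\beta v_k+(1-\beta)(\mathcal T^{\pi_{k+1}})^nv_k ,
$$

where $\beta=1/(1+c)\in(0,1)$. For $n=\infty$ the target is $v^{\pi_{k+1}}$. Throughout,

$$
\alpha:=1-\beta,\qquad \eta:=1-\gamma,\qquad H:=1/\eta .
$$

We also consider replacing the target by the $\lambda$-return $v+(I-\lambda\gamma P^\pi)^{-1}(\mathcal T^\pi v-v)$, with $\lambda\in[0,1]$. The *modulus* of the target is $\xi=\gamma^n$ for $n$ backups and $\xi=(1-\lambda)\gamma/(1-\lambda\gamma)$ for the $\lambda$-return.

Let $E_k$ be the supremum of $\|v^\star-v_k\|$ over all finite MDPs, all $v_0$ with $\|v^\star-v_0\|\le1$, and all greedy choices. Define the *worst-case rate* and the *convergence time* by

$$
\rho_n:=\limsup_{k\to\infty}E_k^{1/k},\qquad t_n:=\frac1{1-\rho_n},
$$

and likewise for $\lambda$-returns. When $\rho_n$ is close to one, $t_n$ is roughly the number of iterations needed to divide the worst-case error by $e$. The following lemma collects what standard arguments give.

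**Lemma 1.** *For either kind of target, put $\sigma:=\beta+\alpha\xi$. The worst-case rate lies between*

$$
\rho_-:=\max\{\gamma,\sigma\}\qquad\text{and}\qquad\rho_+:=\beta+\alpha\gamma .
$$

*The supremum of the loss $\|v^\star-v^{\pi_{k+1}}\|$ over the same runs lies between $\gamma E_k$ and $2\gamma E_k/\eta$.*

Every rate below is therefore also the rate of the policy loss. Note that $t_1=1/(\alpha\eta)$.

## 3 Worst-Case Rates of Proximal Updates

We begin with the targets for which the best conceivable rate is attained. All proofs are in the Appendix.

**Theorem 1.** *For all $\beta,\gamma\in(0,1)$, the worst-case rate equals $\max\{\gamma,\beta+\alpha\xi\}$ for $n\in\{1,2,\infty\}$ and for every $\lambda$-return.*

The proximal term can thus leave the worst-case rate at its undamped value $\gamma$. This happens for two backups when $\beta\le\gamma/(1+\gamma)$, and for the $\lambda$-return when $\beta\le\lambda\gamma$.

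For the rest of this section let $3\le n<\infty$. Given a candidate rate $\rho\in(\rho_-,\rho_+)$, define

$$
\mu:=\frac{\rho-\beta}{\alpha},\qquad w:=1-\frac\mu\gamma,\qquad q:=\gamma^{n-1}\,\frac{1-\gamma^{n-2}}{1-\gamma^{n-1}} .
$$

Then $\gamma^n<\mu<\gamma<\rho$ and $\beta<\rho$.

**Theorem 2 (upper bound).** *Suppose that for some integer $\tau\ge1$,*

$$
\rho^{-\tau}-w\beta^{-\tau}-\mu/\rho\;\ge\;\gamma^{n-1}\rho^{-\tau}. \tag{1}
$$

*Then $\rho_n\le\rho$.*

**Theorem 3 (lower bound).** *Suppose that for every integer $\tau\ge1$,*

$$
\rho^{-\tau}-w\beta^{-\tau}-\mu/\rho\;<\;q\mu/\rho. \tag{2}
$$

*Then for every $K$ there is an MDP with $1+(2n-3)K$ states and a run of PMPI with*

$$
\|v^\star-v_k\|=\rho^k\qquad\text{for all }0\le k\le K .
$$

*In particular, $\rho_n\ge\rho$. An arbitrarily small change of rewards makes every greedy choice in this run unique.*

Informally, the MDP has a hub whose optimal action is a self-loop. At iteration $k$, the hub is drawn into a fresh corridor of $n-1$ states. The values in this corridor have been rising quickly, fed by side paths, which is what makes it attractive. At the moment the hub enters, the corridor states switch from their side paths to each other. Their own residuals are small, so the hub's extra $n-1$ backups collect almost nothing. The next corridor takes over at the next iteration. A corridor needs at least two states for such a switch, which is why the construction starts at $n=3$.

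## 4 The Phase Transition

Conditions (1) and (2) have the same left side. Their right sides are both close to $\gamma^n$ in the regime that matters. We first extract bounds that require no limit.

**Corollary 1.** *Let $\beta,\gamma\in(0,1)$ and $3\le n<\infty$.*

*(a) If $\gamma^n<\eta$, then*
$$t_n\le\frac{1}{1-\gamma^n/\eta}\Big(\frac1\alpha+\frac1\eta\Big).$$

*(b) If $\psi\in(0,1)$ satisfies $1-\psi\ge\gamma(1+q)^{1-\psi/\eta}$, then*
$$t_n\ge\psi\cdot\frac1\alpha\cdot\frac1\eta.$$

For long horizons, Theorems 2 and 3 match.

**Theorem 4.** *Consider any sequence of parameters with $3\le n<\infty$, $\gamma\to1$, $\beta\to\beta_0\in(0,1]$, and $\gamma^n/\eta\to\theta\in[0,\infty]$.*

*(a) If $\theta=\infty$, then $t_n/t_1\to1$.*

*(b) If $\theta<\infty$ and $\beta_0=1$, then $t_n/t_1$ tends to the largest root of $\psi=1-e^{-\theta\psi}$.*

*(c) If $\theta<\infty$ and $\beta_0<1$, then, with $\tau$ ranging over integers,*

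$$
\frac{t_1}{t_n}\to\sup_{\tau\ge1}\ \frac{\beta_0^{-\tau}-\theta}{\beta_0^{-\tau}-\beta_0-(1-\beta_0)\tau}.
$$

The root in (b) is zero for $\theta\le1$ and positive for $\theta>1$. It is the same function that gives the relative size of the giant component in a random graph of mean degree $\theta$.

For example, take $\beta=\gamma\to1$ and fix $\delta>0$. The choice $n=H\ln H\mp\delta H$ corresponds to $\theta=e^{\pm\delta}$. Hence $t_n=\Theta(H^2)$ for $3\le n\le H\ln H-\delta H$, while $t_n=\Theta(H)$ for $n\ge H\ln H+\delta H$.

## 5 Numerical Illustration

The effect is visible at ordinary parameter values. The table evaluates Theorem 1 and Corollary 1 at $\beta=\gamma=0.99$. Its entries are not simulations.

| Target | Worst-case convergence time |
|---|---|
| $n=1$ | $10{,}000$ |
| $n=2$ | $\approx5{,}025$ |
| $3\le n\le200$ | at least $9{,}999$ |
| $n\ge700$ | at most $220$ |
| $n=\infty$ | $100$ |
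| $\lambda=0.9$ | $1{,}090$ |

The third row uses $q\ge0.135$. It suffices to check this at $n=3$ and $n=200$, since $q$ is concave in $\gamma^{n-1}$.

## 6 Discussion

Zero noise is a special case of noise. Theorem 3 therefore limits every refinement of the error-propagation bound of Asadi et al. that is uniform over MDPs: under (2), the term carrying the initial error cannot decay faster than $\rho^k$.

The results also separate targets that have the same worst-case rate for policy evaluation. Let $\beta=\gamma\to1$ and $n=\lceil H\rceil$, and choose $\lambda$ with the same modulus. The $n$-step target has convergence time $(1-o(1))H^2$, while the $\lambda$-return has convergence time $O(H)$.

Our hard MDP grows with the number of iterations, and some such dependence is necessary. On a fixed finite MDP the greedy policies eventually become optimal, after which the error contracts by $\sigma$. We make no claim about typical MDPs or about proximal updates on neural-network parameters.

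## 7 Related Work

Modified Policy Iteration goes back to Puterman and Shin (1978). Without a proximal term, its error bounds decay as $\gamma^k$ for every $n$ (Scherrer et al., 2015), and Lesner and Scherrer (2013) proved that their noise term is tight. Chain examples showing that the rate $\gamma$ cannot be beaten appear, for related algorithms, in Goyal and Grand-Clément (2019) and Johnson et al. (2023). The chain in Lemma 1 is of this kind.

The closest work is Asadi et al. (2022), whose algorithm we analyze. For $n=1$ it is relaxed, or smoothed, value iteration, where the rate $\rho_+$ is known (Goyal and Grand-Clément, 2019; Smirnova and Dohmatob, 2020). Tsitsiklis (2002) proved convergence with diminishing step sizes for Monte Carlo and TD($\lambda$) targets. Lemma 1 uses his one-sided residual argument, along with the classical device of shifting $v_0$ by a constant (Bertsekas and Tsitsiklis, 1996). We know of no earlier uniform rate below $\rho_+$ for these updates, and no earlier lower bound above $\rho_-$.

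Daley et al. (2024) compared $n$-step returns with $\lambda$-returns of equal modulus and found, under a variance model, that the latter have lower variance. We borrow their pairing by modulus. Our separation involves no sampling and is caused by changes of the greedy policy.

## 8 Conclusion and Future Work

We found the exact worst-case rate of noise-free proximal planning for two backups, exact evaluation, and $\lambda$-returns. For finite $n\ge3$ we found the long-horizon limit of the speedup over one backup. At a fixed discount, Theorems 2 and 3 only bracket the rate. Closing that gap and treating time-varying $\beta$ remain open.

## Appendix: Proofs

Write

$$
e_k:=v^\star-v_k,\quad u_k:=\mathcal T^\star v_k-v_k,\quad f_k:=v^\star-\mathcal T^\star v_k=e_k-u_k,\quad A_k:=\gamma P^{\pi_{k+1}} .
$$

Then $\|f_k\|\le\gamma\|e_k\|$. The update is $v_{k+1}=v_k+\alpha g_k$, where $g_k=\sum_{i<n}A_k^iu_k$ or $g_k=(I-\lambda A_k)^{-1}u_k$. Because $\pi_{k+1}$ is greedy for $v_k$,

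$$
\mathcal T^\star v_j-\mathcal T^\star v_k\ge A_k(v_j-v_k)\qquad\text{for all }j,k. \tag{3}
$$

### A.1 Proof of Lemma 1

**Step 0: reduce to monotone runs.** We have $(I-A_k)g_k=u_k-B_ku_k$, where $B_k=A_k^n$ or $B_k=(1-\lambda)A_k(I-\lambda A_k)^{-1}$. This matrix is nonnegative with row sums $\xi$. Taking $j=k+1$ in (3) gives $u_{k+1}\ge\beta u_k+\alpha B_ku_k$.

Call a run *monotone* if $u_0\ge0$. Since $(I-A_k)^{-1}u_k=v^{\pi_{k+1}}-v_k\le e_k$, a monotone run satisfies

$$
0\le u_k\le g_k\le e_k,\qquad u_{k+1}\ge\beta u_k,\qquad \beta e_k\le e_{k+1}\le e_k. \tag{4}
$$

If $\|e_0\|\le1$, then $v_k-(2/\eta)\sigma^k$ is a monotone run with the same policies. So, to prove that the rate is at most some $\rho\ge\sigma$, it suffices to prove $\|e_k\|\le C\rho^k\|e_0\|$ for monotone runs, with $C$ independent of the MDP and the run.

**Step 1: bound the rate.** By (4), $0\le e_{k+1}\le e_k-\alpha u_k=\beta e_k+\alpha f_k$. This gives the upper bound $\rho_+$. An MDP with one state and one action gives the lower bound $\sigma$.

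For the lower bound $\gamma$, fix $\delta\in(0,\gamma)$ and take states $o,0,1,\dots,K$. States $o$ and $0$ move to $o$ with reward zero. State $i\ge1$ can move to $i-1$ with reward zero, or to $o$ with reward $-\delta^i$. Thus $v^\star=0$. Start from $v_0(o)=0$ and $v_0(i)=-\delta^i$. By induction, $v_k(i)=-\delta^i$ for $i\ge k$, because every state $i\ge k+1$ then strictly prefers moving to $o$. Hence $E_K\ge\delta^K$, and we let $\delta\uparrow\gamma$.

**Step 2: bound the loss.** The upper bound is the inequality $\|v^\star-v^{\mathcal Gv}\|\le2\gamma\|v^\star-v\|/\eta$ of Singh and Yee (1994).

For the lower bound, take a run and a state $s$ with $e_k(s)\ne0$. Add an absorbing state of reward zero and a probe state, both initialized at their optimal values. The probe can move to $s$ with reward zero, or to the absorbing state with a reward $R$ strictly between $\gamma v_k(s)$ and $\gamma v^\star(s)$. The policy $\pi_{k+1}$ chooses wrongly and loses $|\gamma v^\star(s)-R|$. Let $R\to\gamma v_k(s)$. ∎

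### A.2 Proof of Theorem 1

The cases $n=1$ and $n=\infty$ are $\lambda=0$ and $\lambda=1$. Consider a monotone run and define its lag behind value iteration,

$$
z_k:=\mathcal T^\star v_k-v_{k+1}=u_k-\alpha g_k .
$$

Drop the index $k$ and use primes for $k+1$. Applying (3) in both directions gives

$$
z+\alpha Ag\le u'\le z+\alpha A'g. \tag{5}
$$

In particular, $Ag\le A'g$. Since $z'=\beta u'-\alpha(g'-u')$,

$$
z'\le\beta z+\alpha\big[\beta A'g-(g'-u')\big]. \tag{6}
$$

**Step 0: two backups.** Here $g'-u'=A'u'$. By (5),

$$
\beta g-u'\le\beta g-z-\alpha Ag=g-u-\alpha Ag=Az .
$$

So (6) gives $z'\le(\beta I+\alpha A'A)z$.

**Step 1: $\lambda$-returns.** Here $g'-u'=\lambda A'g'$ and $z=\beta g-\lambda Ag$. By (5),

$$
(I-\lambda A')(\beta g-\lambda g')=\beta g-\beta\lambda A'g-\lambda u'\le\beta g-\lambda Ag-\lambda z=(1-\lambda)z .
$$

Since $(I-\lambda A')^{-1}\ge0$, inequality (6) gives $z'\le\big(\beta I+\alpha(1-\lambda)A'(I-\lambda A')^{-1}\big)z$.

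**Step 2: conclude.** In both cases the matrix is nonnegative with row sums $\sigma$. As $z_0\le e_0$, we get $z_k\le\sigma^k\|e_0\|$. Finally,

$$
0\le e_{k+1}=f_k+z_k\le\gamma\|e_k\|+\sigma^k\|e_0\| .
$$

Hence $\|e_k\|\le(k+1)\rho_-^{k-1}\|e_0\|$. Lemma 1 supplies the matching lower bound. ∎

### A.3 Proof of Theorem 2

Consider a monotone run, scaled so that $\|e_0\|=1$. Fix $k\ge\tau$ and write $A=A_k$.

**Step 0: compare with an earlier iterate.** For $1\le j\le k$, put $\Delta:=v_k-v_{k-j}=e_{k-j}-e_k$. By (3), $A\Delta\ge f_{k-j}-f_k$. Together with (4), this gives

$$
(I-A)\Delta\le u_{k-j}-u_k\le(\beta^{-j}-1)u_k .
$$

Multiply by $A+\dots+A^{n-1}$ to obtain

$$
(\beta^{-j}-1)(g_k-u_k)\ge A\Delta-A^n\Delta\ge f_{k-j}-f_k-A^n(e_{k-j}-e_k). \tag{7}
$$

**Step 1: combine two lags.** By (4), $e_{k-1}-e_k\le(\alpha/\beta)e_k$. So (7) with $j=1$ gives

$$
g_k-u_k\ge(\beta/\alpha)(f_{k-1}-f_k)-A^ne_k .
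$$

Add (7) with $j=\tau$. The terms $A^ne_k$ cancel, and multiplying by $\alpha\beta^\tau$ leaves

$$
\alpha(g_k-u_k)\ge\beta^\tau\big(\beta f_{k-1}-f_k+\alpha f_{k-\tau}-\alpha A^ne_{k-\tau}\big).
$$

For $k\ge\tau-1$, define

$$
Z_k:=e_{k+1}-\beta^\tau f_k-\alpha\sum_{i=0}^{\tau-1}\beta^if_{k-i}.
$$

Since $e_{k+1}=\beta e_k+\alpha f_k-\alpha(g_k-u_k)$, the last inequality implies

$$
Z_k\le\beta Z_{k-1}+\alpha\beta^\tau\gamma^n\|e_{k-\tau}\|\qquad(k\ge\tau). \tag{8}
$$

**Step 2: solve the recursion.** Let $\omega:=\beta/\rho$, so that $1-\omega=\alpha\mu/\rho$, and let $\zeta:=\gamma^n\omega^\tau\rho/\mu>0$. We show by induction on $k\ge\tau$ that

$$
\|e_j\|\le C\rho^j\ \ (j\le k),\qquad Z_{k-1}\le C\zeta\rho^{k-1}.
$$

By (4), $\|e_j\|\le1$ and $Z_{\tau-1}\le1$. The base case therefore holds with a constant $C$ independent of the MDP.

For the inductive step, (8) gives $Z_k\le C\rho^k(\omega\zeta+\alpha\gamma^n\omega^\tau)=C\zeta\rho^k$. Consequently,

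$$
0\le e_{k+1}\le C\rho^k\big[\zeta+\gamma\beta^\tau+\gamma(1-\omega^\tau)\rho/\mu\big].
$$

Multiplying by $\mu/(\rho\gamma\beta^\tau)$ shows that the bracket is at most $\rho$ exactly when (1) holds. ∎

### A.4 Proof of Theorem 3

Define

$$
\kappa:=1-\mu=\frac{1-\rho}{\alpha},\qquad \ell:=\eta\,\frac{\gamma-\mu}{\gamma-\gamma^n},\qquad \chi:=\frac{\eta\gamma(\mu-\gamma^n)}{\mu(\gamma-\gamma^n)} .
$$

These constants are positive. Direct substitution gives

$$
\eta+(\gamma+\dots+\gamma^{n-1})\ell=\kappa,\qquad \eta-\chi(1-w)=\ell,\qquad \mu(\eta-\chi)=\gamma^n\ell. \tag{9}
$$

In particular, $\chi<\eta$. Since $\rho>\gamma$, we also have $w<1-\mu/\rho=\beta\kappa/\rho$.

**Step 0: build a function with a unique peak.** The sequence $\rho^{-\tau}-w\beta^{-\tau}$ tends to $-\infty$. It increases from $\tau=0$ to $\tau=1$, because $w<\beta\kappa/\rho$. By (2), we can thus choose $a\in(\beta\kappa/\rho,\kappa)$, close to the left endpoint, such that

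$$
\rho^{-\tau}-w\beta^{-\tau}<(1+q)(1-a)\qquad\text{for all integers }\tau\ge0. \tag{10}
$$

Define $r$ by $w+qr=(1+q)a$. Then $r>w$ because $a>w$, and $r<1$ by (10) at $\tau=0$. For $j\in\mathbb Z$, put

$$
D_w(j):=(\rho^j-w\beta^j)_+,\qquad D_r(j):=(\rho^j-r\beta^j)_+,\qquad G:=D_w+qD_r .
$$

We claim that

$$
G(j)<G(0)=(1+q)(1-a)\qquad\text{for all }j\ne0. \tag{11}
$$

If $D_r(j)=0$, then $j<0$ and the claim follows from (10) and $G(0)>0$. Otherwise $G(j)=(1+q)(\rho^j-a\beta^j)$. The forward difference of $\rho^j-a\beta^j$ is $\alpha\rho^j\big(a(\beta/\rho)^j-\kappa\big)$, which is positive for $j\le-1$ and negative for $j\ge0$. This proves (11).

**Step 1: define the states and the intended trajectory.** There is a hub $h$. For each $0\le m<K$ there is a block consisting of a corridor $x_{m,1},\dots,x_{m,n-1}$ and a side path $y_{m,1},\dots,y_{m,n-2}$. Every state has a *default* action of reward zero, with the following transition matrix $P$:

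- The hub moves to itself.
- State $y_{m,i}$ moves to $y_{m,i-1}$, where $y_{m,0}:=h$.
- State $x_{m,i}$ moves to $y_{m,n-2}$ with probability $p_i:=(\gamma^{-i}-1)/(\gamma^{1-n}-1)$, and otherwise to $h$.

Default actions never lead to a corridor state. Define vectors $d_k$ by

$$
d_k(h)=0,\qquad d_k(x_{m,i})=\chi\rho^mD_w(k-m),\qquad d_k(y_{m,i})=\chi\rho^mD_r(k-m),
$$

and let $\phi_k:=(I-\gamma P)^{-1}d_k\ge0$. The intended error, residual, and increment are

$$
\bar e_k:=\rho^k-\phi_k,\qquad \bar u_k:=(I-\gamma P)\bar e_k=\eta\rho^k-d_k,
$$

$$
\bar g_k:=\frac{\bar e_k-\bar e_{k+1}}\alpha=\kappa\rho^k+\frac{\phi_{k+1}-\phi_k}{\alpha}.
$$

Since $0\le d_k\le\eta\rho^k$, we have $0\le\bar e_k\le\rho^k=\bar e_k(h)$.

Along a side path, $\phi_k(y_{m,n-2})=d_k(y_{m,1})(1-\gamma^{n-2})/\eta$. The probabilities satisfy $p_0=0$ and $(\gamma p_{i+1}-p_i)(1-\gamma^{n-2})/\eta=q$. Therefore, for $1\le i\le n-2$,

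$$
\phi_k(x_{m,1})=\phi_k(x_{m,i+1})-(P\phi_k)(x_{m,i})=\chi\rho^mG(k-m). \tag{12}
$$

Call a state $s$ *held* at time $k$ if $d_k(s)=0$, and *released* otherwise. All of block $k$ is released at time $k$. Since $r>w$, the default successors of a held state are held. Thus $\phi_k=P\phi_k=0$ at held states.

Because $\rho=\beta+\alpha\mu$, we have $d_{k+1}\le\beta d_k+\alpha\mu\chi\rho^k$, with equality at released states. Also $(I-\gamma P)\bar g_k=\eta\kappa\rho^k+(d_{k+1}-d_k)/\alpha$. The last identity in (9) now gives

$$
\bar g_k\le\bar u_k-\gamma^n\ell\rho^k+\gamma P\bar g_k ,
$$

with equality at released states. At held states $\bar g_k\ge\kappa\rho^k$, with equality at $h$. So there are numbers $\nu_k(s)\in[0,1]$, equal to $1$ at $h$ and to $0$ at released states, such that

$$
\bar g_k(s)=\nu_k(s)\kappa\rho^k+(1-\nu_k(s))\big[\bar u_k-\gamma^n\ell\rho^k+\gamma P\bar g_k\big](s). \tag{13}
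$$

**Step 2: add the remaining actions.** For each $0\le m<K$, let $C_m:=\gamma\chi\rho^mG(0)>0$ and add the following actions *of date $m$*:

- At $x_{m,i}$ with $i\le n-2$, a *link* moves to $x_{m,i+1}$ with reward $-C_m$.
- At each $s$ with $\nu_m(s)>0$, an *entry* has reward $-\nu_m(s)C_m$. It moves to $x_{m,1}$ with probability $\nu_m(s)$, and otherwise makes the default transition.

Each state has at most one action of each date. All these rewards are negative, so $v^\star=0$. Start from $v_0=-\bar e_0$.

At time $k$, call the states $x_{m,i}$ with $m<k$ *spent*. We prove by induction that

$$
e_k\ge\bar e_k,\quad\text{with equality at every state that is not spent.} \tag{14}
$$

This holds at $k=0$. Assume it holds at some $k<K$.

**Step 3: identify a greedy policy.** By (12), (14), and $P\phi_k\ge0$, the one-step lookahead value of the default action exceeds that of an action of date $m$ by at least

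$$
\nu\,\gamma\chi\rho^m\big(G(0)-G(k-m)\big).
$$

Here $\nu=1$ for a link and $\nu=\nu_m(s)$ for an entry. By (11), this is positive when $m\ne k$. When $m=k$ the difference is exactly zero, because corridor $k$ is not spent and $P\phi_k$ vanishes at held states.

Let $\pi_{k+1}$ take the action of date $k$ wherever one exists, and the default action elsewhere. This policy is greedy. Since the default action is greedy too,

$$
u_k=e_k-\gamma Pe_k=\bar u_k+e_k-\bar e_k .
$$

**Step 4: compute the update.** Write $A=A_k$ and $\hat g:=\sum_{i<n}A^i\bar u_k$. The policy never moves into a spent state, so $A(e_k-\bar e_k)=0$. Hence $g_k=\hat g+e_k-\bar e_k$, and

$$
e_{k+1}-\bar e_{k+1}=\beta(e_k-\bar e_k)+\alpha(\bar g_k-\hat g).
$$

It remains to show that $\hat g=\bar g_k$ outside corridor $k$ and that $\hat g\le\bar g_k$ inside it. Put $W:=\hat g-A^{n-1}\bar u_k$, so that $\hat g=\bar u_k+AW$.

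By (9), $\bar u_k=\ell\rho^k$ on corridor $k$, and therefore

$$
\eta\rho^k+\gamma W(x_{k,1})=\kappa\rho^k .
$$

A trajectory starting at $h$ or on any side path first reaches $x_{k,1}$ after between $1$ and $n-1$ transitions. After exactly $n-1$ transitions it is thus in corridor $k$. So $W=\hat g-\gamma^{n-1}\ell\rho^k$ at $h$ and on all side paths. Also, $\bar u_k(s)=\eta\rho^k$ whenever $\nu_k(s)>0$. It follows that, at every state where the policy does not take a link,

$$
\hat g(s)=\nu_k(s)\kappa\rho^k+(1-\nu_k(s))\big[\bar u_k-\gamma^n\ell\rho^k+\gamma P\hat g\big](s).
$$

Compare this with (13), first at $h$, then along each side path, and then at the corridor states that take no link. We obtain $\hat g=\bar g_k$ everywhere except possibly at $x_{k,1},\dots,x_{k,n-2}$.

For those states, use backward induction on $i$, starting from equality at $x_{k,n-1}$. A trajectory from $x_{k,i+1}$ visits only block $k$ and the hub, where $\bar u_k\ge\ell\rho^k$ because $r>w$. Moreover, (11) and (12) give

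$$
\bar g_k(x_{k,i+1})-(P\bar g_k)(x_{k,i})=\chi\rho^k\big(G(1)-G(0)\big)/\alpha<0 .
$$

Consequently,

$$
\begin{aligned}
\hat g(x_{k,i})&\le(1-\gamma^n)\ell\rho^k+\gamma\hat g(x_{k,i+1})\\
&\le(1-\gamma^n)\ell\rho^k+\gamma(P\bar g_k)(x_{k,i})=\bar g_k(x_{k,i}),
\end{aligned}
$$

where the last equality is (13). This proves (14) at $k+1$.

In particular, $e_k(h)=\rho^k$ for $k\le K$. No other state has a larger error. For unspent states this follows from (14). For the others it suffices to note that $\hat g\ge\bar u_k+(\gamma+\dots+\gamma^{n-1})\ell\rho^k$ on corridor $k$, by the trajectory bound just used. There, (9) and $\phi_k\ge d_k$ give

$$
e_{k+1}=\bar e_k-\alpha\hat g\le\rho^k-d_k-\alpha(\kappa\rho^k-d_k)\le\rho^{k+1}.
$$

At a later time $j$, such a state takes its default action. Its next $n-1$ states are unspent, but we only need the update already established, which reads $e_{j+1}=\beta e_j+\bar e_{j+1}-\beta\bar e_j$. Since $d_{j+1}\ge\beta d_j$, we have $\phi_{j+1}\ge\beta\phi_j$. Thus $\bar e_{j+1}-\beta\bar e_j\le(\rho-\beta)\rho^j$, and $e_j\le\rho^j$ persists. Hence $\|e_k\|=\rho^k$ for all $k\le K$.

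**Step 5: remove the ties.** Add $\delta^{K-m}$ to the reward of every action of date $m$, where $\delta>0$ is small. These rewards stay negative, so $v^\star=0$ still holds. Under the same sequence of policies, $v_k$ changes by $O(\delta^{K-k+1})$, since only dates below $k$ have been used. At time $k$, each action of date $k$ now beats the default by $\delta^{K-k}-O(\delta^{K-k+1})>0$. All other comparisons were strict and remain so. For small $\delta$, this sequence is therefore the only greedy one. ∎

### A.5 Proof of Corollary 1

(a) For $\tau=1$, condition (1) rearranges to $(\rho-\beta)(\rho-\gamma)\ge\alpha\beta\gamma^n$. Take $\rho=1-\varepsilon$ with $\varepsilon:=\alpha(\eta-\gamma^n)/(\alpha+\eta)$. Then

$$
(\rho-\beta)(\rho-\gamma)=(\alpha-\varepsilon)(\eta-\varepsilon)\ge\alpha\eta-\varepsilon(\alpha+\eta)=\alpha\gamma^n .
$$

Also $\varepsilon<\eta$ and $\varepsilon<\alpha(1-\gamma^n)$, so $\rho>\rho_-$. Thus $\rho_n\le\rho$, by Theorem 2 if $\rho<\rho_+$ and by Lemma 1 otherwise.

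(b) Take $\kappa:=\eta/\psi$ and $\rho:=1-\alpha\kappa<\rho_+$. If $\rho\le\rho_-$, use Lemma 1. Otherwise $\mu=1-\kappa\in(0,1)$, and concavity gives $\rho\ge\beta^\kappa$. Hence

$$
\rho^{-\tau}-w\beta^{-\tau}\le\max_{X>0}\,(X^\kappa-wX)=\mu(\kappa/w)^{\kappa/\mu}.
$$

By assumption, $w/\kappa=(1-\psi)/\gamma\ge(1+q)^{-\mu/\kappa}$. The right side is therefore at most $(1+q)\mu<(1+q)\mu/\rho$, and Theorem 3 applies. ∎

### A.6 Proof of Theorem 4

Let $S_n:=t_1/t_n$. By Lemma 1, $1\le S_n\le1/\alpha$. Fix $S>1$ with $S(1-\beta_0)<1$, and also with $S<2$ if $\theta=\infty$. Put $\rho:=1-S\alpha\eta$.

Eventually $\rho\in(\rho_-,\rho_+)$. Indeed, eventually $S\alpha<1$. Also, $(1-\gamma^n)/\eta$ tends to infinity if $\theta<\infty$, and it is always at least $1+\gamma+\gamma^2$.

**Step 0: take the limit of the common left side.** Divided by $\eta$, the left side of (1) and (2) equals

$$
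J(\tau):=\frac{\rho^{-\tau}-1}{\eta}-\frac{S-1}{\gamma}\beta^{-\tau}+\frac{\beta S}{\rho}.
$$

Write $X=\beta^{-\tau}$. Once $2S\eta\le1$, concavity gives $\rho^{-\tau}\le X^{S\eta}\le1+2S\eta\sqrt X$. Hence

$$
J(\tau)\le2S\sqrt X-(S-1)X+S .
$$

Since $\beta_0>0$, the value $J(1)$ stays bounded. So $X$ stays bounded at the maximizers of $J$.

When $X$ is bounded, so is $\alpha\tau\le\ln X$. Uniformly over such $\tau$, we have $\rho^{-\tau}\to1$ and

$$
J(\tau)=S(\beta+\alpha\tau)-(S-1)\beta^{-\tau}+o(1).
$$

It follows that $\max_\tau J(\tau)\to F(S)$, where

$$
F(S)=
\begin{cases}
\displaystyle\max_{\tau\ge1}\big[S(\beta_0+(1-\beta_0)\tau)-(S-1)\beta_0^{-\tau}\big],&\beta_0<1,\\[2mm]
\displaystyle\max_{y\ge0}\big[S(1+y)-(S-1)e^y\big]=S\ln\frac S{S-1},&\beta_0=1 .
\end{cases}
$$

**Step 1: apply the two bounds.** We have $\mu/\rho\to1$ and $\gamma^{n-1}/\eta\to\theta$. We also have $q/\eta\to\theta$. For finite $\theta$ this holds because $\gamma^n\to0$, and for $\theta=\infty$ it holds because $q\ge\gamma^{n-1}/2$. Theorems 2 and 3 now give:

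- If $F(S)>\theta$, then eventually $S_n\ge S$.
- If $F(S)<\theta$, then eventually $S_n\le S$.

**Step 2: identify the limit.** If $\theta=\infty$, let $S\downarrow1$ to obtain (a).

If $\beta_0=1$, then $F$ decreases strictly from $\infty$ to $1$. For $\theta\le1$ we get $S_n\to\infty$. For $1<\theta<\infty$ we get $S_n\to1/\psi$, where $F(1/\psi)=\theta$, that is, $\psi=1-e^{-\theta\psi}$ with $\psi>0$. This proves (b).

If $\beta_0<1$, let $S^\circ$ be the supremum in (c). Bernoulli's inequality $\beta_0^{-(\tau-1)}\ge1+(1-\beta_0)(\tau-1)$ shows that each denominator is at least $(1-\beta_0)\beta_0^{-\tau}$. Hence $S^\circ\le1/(1-\beta_0)$, and letting $\tau\to\infty$ gives $S^\circ\ge1$. Finally, $F(S)>\theta$ for $S<S^\circ$ and $F(S)<\theta$ for $S>S^\circ$. Together with $1\le S_n\le1/\alpha$, this gives $S_n\to S^\circ$. ∎
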